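\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\mathsf{Cov}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\al}{\alpha}
\newcommand{\wh}{\widehat}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Pb}{\overline{\Phi}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{The Price of a Data-dependent Coverage Level:\\ A Necessary and Sufficient Condition for Simultaneous PAC Prediction}
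\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst who chooses the miscoverage level after looking at the prediction sets needs a guarantee that holds at all levels at once. Sarkar and Kuchibhotla showed that a confidence band for the score distribution is sufficient, and they bounded the overcoverage through the width of the band. We determine which overcoverage bounds can be attained by any method. For every sample size, every set of levels and every prescribed overcoverage function, the smallest possible failure probability is given, up to universal constants, by an explicit Bonferroni sum over well-separated levels. No regularity is assumed, and a split conformal method attains the bound. The lower bound allows arbitrary reuse of the data, non-nested sets and any discrete random seed. It rests on an exact finite-sample reduction of all such methods to order statistics. As an application, we obtain a non-asymptotic series test for overcoverage. The test shows that the D\"umbgen--Wellner prediction sets are not rate-optimal at small miscoverage levels, and that an iterated logarithm is nevertheless unavoidable at most scales.
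\end{abstract}

\section{Introduction}

\subsection{Conformal inference at a selected level}
Split conformal prediction learns a score $s$ on training data and reports a sublevel set of $s$, with a threshold computed from $m$ IID calibration points with law $P$. What matters to the user of a reported set $\wh C$ is its coverage given the data, $\cov_P(\wh C)=P(\wh C)$. At a miscoverage level $\al$ fixed in advance, a suitable order statistic of the scores gives $\cov_P(\wh C_\al)\ge1-\al$ with probability at least $1-\delta$ \citep{wilks1941,vovk2012}. This is the probably approximately correct (PAC) guarantee.

In practice $\al$ is often revised once the sizes of the sets are known. To permit this, \citet[Theorem 2.1]{sarkar2023} turn a $1-\delta$ confidence band for the cumulative distribution function (CDF) of the score into sets satisfying
\begin{equation}\label{eq:goal}
\prob\Big(1-\al\le\cov_P(\wh C_\al)\le1-\al+R(\al)\ \text{ for all }\al\in I\Big)\ge1-\delta
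\end{equation}
with $I=(0,1)$. The first inequality makes every data-dependent choice of $\al$ valid. The second limits the cost, and we call $R$ the \emph{slack}. Their Theorems 3.1 and 3.2 bound the slack for the DKW band \citep{massart1990} and for the band of \citet{dumbgen2023}, abbreviated DW.

\subsection{Related guarantees}
Later work has mostly widened the setting. \citet{gazin2024} and \citet{song2026} control the empirical miscoverage on an exchangeable test sample at all levels, the latter with Monte Carlo envelopes of a shape chosen by the user. \citet{pournaderi2026} obtains asymptotic simultaneous guarantees under covariate shift, and \citet{scharfstein2026} obtain guarantees that are uniform in the sample size.

The converse results that we know of concern a fixed level. Conformal prediction is universal for marginal coverage under exchangeability; see \citet{tibshirani2026}. \citet{bian2023} show that full conformal prediction and the jackknife+ need not be PAC, and \citet{areces2024} give minimax lower bounds on coverage error.

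\subsection{Limitations of the confidence band approach}
The theorem of \citet{sarkar2023} is a sufficient condition. It leaves open whether a method that is not based on a band could have smaller slack, and which functions $R$ are attainable at all. The authors expect the DW band to be optimal, while observing that width can be moved from one level to another. Because of this freedom, a full answer has to describe the whole set of attainable triples $(I,R,\delta)$. We do so in three steps.
\begin{enumerate}[leftmargin=*]
\item Any nested method satisfying \eqref{eq:goal} can be replaced by a band method with the same $I$, $R$ and $\delta$. Without nestedness $\delta$ at most doubles, and the factor two is sharp (Theorem~\ref{thm:reduction}).
\item For arbitrary $m$, $I$ and $R$, the best $\delta$ in \eqref{eq:goal} lies between $c\min\{1,\B\}$ and $112\,\B$. Here $\B$ is an explicit sum of binomial tail probabilities and $c>0$ is universal (Theorem~\ref{thm:main}). This is our main result.
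\item For slack of the usual square-root form, $\B$ becomes a simple series (Theorem~\ref{thm:series}). As a consequence, the term $\log\log(1/\al)$ in the DW slack can be lowered to $\log\log\min\{1/\al,m\al\}$ (Corollary~\ref{cor:rate}).
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:form} defines the problem and states the reduction. Section~\ref{sec:methods} reviews confidence bands and then gives the method, the characterization and its consequences. Section~\ref{sec:conc} concludes. The theorems are proved in the appendix. The letters $c$ and $C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants.

\section{Problem Formulation}\label{sec:form}

\subsection{Simultaneous PAC guarantee with prescribed slack}
Let $\mathcal Z$ be a standard Borel space with a nonzero, nonatomic, $\sigma$-finite measure $\mu$. Examples are Lebesgue measure in regression, and its product with counting measure in classification. The observations $Z_1,\dots,Z_m$ are IID from an unknown $P\ll\mu$. Fix any set $I\subseteq(0,1)$ and any function $R:I\to[0,\infty)$.

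A \emph{procedure} is a family $\wh C=\{\wh C_\al\}_{\al\in I}$ in which membership of a point in $\wh C_\al$ is a Borel function of that point, the observations, and an independent random seed with countably many values. It is \emph{nested} if $\wh C_\al\supseteq\wh C_\beta$ whenever $\al\le\beta$.

\begin{definition}\textbf{[Error]}
The error of a procedure is
\[
\err(\wh C)=\sup_{P\ll\mu}\ \sup_{J\subseteq I\text{ finite}}\prob\Big(\cov_P(\wh C_\al)\notin[1-\al,\,1-\al+R(\al)]\text{ for some }\al\in J\Big).
\]
We write $\delta_m^*(I,R)$ for the infimum of the error over all procedures.
\end{definition}

Using finite sets $J$ avoids measurability questions and only strengthens our lower bounds. A procedure may use the data in any way. With $m$ equal to the total sample size, the lower bounds therefore apply to full conformal prediction, cross-validation methods, and methods that fit a different model at each level.

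\subsection{Reduction to CDF confidence bands}
Fix a score $s$ whose level sets are $\mu$-null; if $s$ is learned, condition on the training data. Put $N=m+1$. Let $S_{(1)}\le\dots\le S_{(m)}$ be the ordered scores, with $S_{(0)}=-\infty$ and $S_{(N)}=\infty$. A function $k:I\to\{0,\dots,N\}$ defines the \emph{rank procedure}
\[
\wh C^k_\al=\{s\le S_{(k(\al))}\}.
\]
Its coverage is $U_{k(\al)}$, where $U_1<\dots<U_m$ are uniform order statistics, $U_0=0$ and $U_N=1$. The two ways in which it can fail are
\[
E^-(k)=\bigcup_{\al\in I}\{U_{k(\al)}<1-\al\},\qquad E^+(k)=\bigcup_{\al\in I}\{U_{k(\al)}>1-\al+R(\al)\}.
\]
There are finitely many ranks, so these are increasing limits of finite unions. Hence $\err(\wh C^k)=\prob(E^-(k)\cup E^+(k))$, and $\err(\wh C^k)\le\delta$ is exactly \eqref{eq:goal}. If the score has atoms, the quantile coupling makes the coverage at least $U_{k(\al)}$, so the first inequality in \eqref{eq:goal} still holds.

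Any rank procedure can be made nested by passing to
\begin{equation}\label{eq:mono}
k^\downarrow(\al)=\min\{k(\beta):\beta\in I,\ \beta\le\al\}.
\end{equation}
This costs nothing. We have $E^+(k^\downarrow)\subseteq E^+(k)$ because $k^\downarrow\le k$. We have $E^-(k^\downarrow)\subseteq E^-(k)$ because $1-\beta\ge1-\al$ in \eqref{eq:mono}.

\begin{theorem}[Reduction]\label{thm:reduction}
Let $\wh C$ be any procedure with $\err(\wh C)\le\delta$.
\begin{enumerate}[label=(\alph*)]
\item There is a nonincreasing $k$ with $\prob(E^-(k))\le\delta$ and $\prob(E^+(k))\le\delta$. In particular, $\err(\wh C^k)\le2\delta$.
\item If $\wh C$ is nested, there is a nonincreasing $k$ with $\err(\wh C^k)\le\delta$.
\end{enumerate}
\end{theorem}

Outside $E^-(k)$, the function $\ell(t)=\sup\{1-\al:S_{(k(\al))}\le t\}$, with $\sup\emptyset=0$, lies below the CDF of the score. Algorithm 1 of \citet{sarkar2023} can be run with this band and the thresholds $S_{(k(\al))}$, and it then returns $\wh C^k$. Theorem~\ref{thm:reduction} is thus a converse to their theorem.

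\citet{robbins1944} characterized order statistics among tolerance limits whose coverage law is distribution-free, and \citet{yu1991} proved a minimax reduction to invariant estimators of a CDF. Here the coverage law may depend on $P$, and the sets are arbitrary. Our proof uses Ramsey's theorem to make a procedure depend only on an ordering of its inputs, an idea that we take from \citet{moran1985} and \citet{alon2019}.

The next two examples show that neither the factor two nor the condition on the seed can be dropped. We write $\Pb$ for the standard normal upper tail.

\begin{exmp}\textbf{Non-nested sets.}
Take two levels with target intervals $[1/4-\epsilon,1/4+\epsilon]$ and $[3/4-\epsilon,3/4+\epsilon]$, where $\epsilon=z\sqrt{3/(16m)}$ and $z$ is large. Let $p_m$ be the smallest probability with which an order statistic misses the first interval. By symmetry it is the same for the second, and $p_m\to2\Pb(z)$ by asymptotic normality. A best set for the first interval, together with its complement, has error $p_m$.

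A rank procedure with error below $1/2$ must use ranks $(1/4+o(1))m$ and $(3/4+o(1))m$. Apply Lemma~\ref{lem:cov} to subevents, each of probability $p_m$, of its two failure events. For large $m$, its error is at least $2p_m-p_m^2-Cp_m/\log^2(e/p_m)$. The ratio of this bound to $p_m$ tends to $2$ as $m\to\infty$ and then $z\to\infty$.
\end{exmp}

\begin{exmp}\textbf{Unlimited randomization.}
On $[0,1]$, take the coarsest dyadic partition into equal cells that separates the observations. Keep each cell independently with probability $u$. Given the data, the coverage has mean $u$ and variance at most $\chi=\sum_{\text{cells }A}P(A)^2$.

For a fixed partition, the number of pairs of observations sharing a cell has mean $\binom m2\chi$ and variance at most $\binom m2\chi+m^3\chi^{3/2}$. By Chebyshev's inequality, a partition with $\chi\ge a^2/m^2$, $a\ge1$, separates the observations with probability $O(1/a)$. Since $\chi$ decreases to zero under refinement, the coverage is $u+O_P(1/m)$ uniformly in $P$. These sets are useless for prediction, but they beat the $m^{-1/2}$ rate of rank procedures. Their seed is an infinite sequence of coin flips.
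\end{exmp}

\section{Methods}\label{sec:methods}

\subsection{Confidence bands: literature review}
The DKW band has width of order $m^{-1/2}$ everywhere. The band of \citet{owen1995}, based on \citet{berk1979}, is narrower in the tails and wider by a factor of order $\sqrt{\log\log m}$ in the center. \citet{dumbgen2023} remove the loss in the center with a penalty modeled on Kolmogorov's test \citep{erdos1942}, and keep width of order $(\log\log m)/m$ at the extremes. Hybrid constructions reach order $1/m$ at the extremes, at a cost elsewhere \citep{mason1983,bates2023}.

The failure probability of any one band can be computed by recursion \citep{noe1972}, and bands can be optimized numerically \citep{frey2008}. \citet{gontscharuk2016} study particular bands asymptotically through their pointwise failure probabilities. The closest precedent that we know for the form of our criterion is \citet{khoshnevisan2006}. They use packing numbers to estimate the probability that a dynamical random walk exceeds a constant level on a given set of times. We need a two-sided estimate for order statistics that is uniform over all sample sizes and all boundaries, including the range where Gaussian approximation fails.

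\subsection{An optimal method for arbitrary slack}
Consider first one level in isolation. Define
\begin{equation}\label{eq:p}
p(\al)=\min_{0\le j\le N}\max\Big\{\prob(U_j<1-\al),\ \prob\big(U_j>1-\al+R(\al)\big)\Big\},
\end{equation}
and let $k_0(\al)$ be the smallest minimizer. The probabilities are binomial tails, since $\prob(U_j\le u)=\prob(\mathrm{Bin}(m,u)\ge j)$ for $u\in(0,1)$. If $R(\al)\ge\al$, the whole space meets the target, so $k_0(\al)=N$ and $p(\al)=0$. On the set $I_0=\{\al\in I:R(\al)<\al\}$ we have $0<p(\al)<1$ and $1\le k_0(\al)\le m$.

\begin{algorithm}[h]
\caption{Simultaneous prediction sets with prescribed slack}\label{algo}
\begin{algorithmic}[1]
\REQUIRE Levels $I$, slack $R$, training data, and $m$ calibration points.
\STATE Learn the score $s$ from the training data and sort the calibration scores.
\STATE Compute the ranks $k_0(\al)$ from \eqref{eq:p}, and set $k=k_0^\downarrow$ as in \eqref{eq:mono}.
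\ENSURE The nested sets $\wh C^{\mathrm{opt}}_\al=\{s\le S_{(k(\al))}\}$, $\al\in I$.
\end{algorithmic}
\end{algorithm}

Place rank $j$ at the log-odds position $x_j=\log(j/(N-j))$. To each $\al\in I_0$ attach the \emph{window}
\[
W(\al)=\Big[x_{k_0(\al)}-\frac1{L(\al)},\ x_{k_0(\al)}+\frac1{L(\al)}\Big],\qquad L(\al)=\log\frac e{p(\al)},
\]
and define
\begin{equation}\label{eq:B}
\B_m(I,R)=\sup\Big\{\sum_{\al\in J}p(\al):\ J\subseteq I_0,\text{ the windows }W(\al),\ \al\in J,\text{ are pairwise disjoint}\Big\}.
\end{equation}

\begin{theorem}[Characterization of attainable guarantees]\label{thm:main}
There is a universal constant $c>0$ such that, for every $m\ge1$, every $I\subseteq(0,1)$ and every $R:I\to[0,\infty)$,
\[
c\,\min\{1,\B_m(I,R)\}\ \le\ \delta_m^*(I,R)\ \le\ \err(\wh C^{\mathrm{opt}})\ \le\ 112\,\B_m(I,R).
\]
\end{theorem}

The price of selecting the level is therefore a Bonferroni correction over levels with disjoint windows. Up to a constant, every method pays this much, and Algorithm~\ref{algo} pays no more. In particular, if any procedure satisfies \eqref{eq:goal} for all $P\ll\mu$, then Algorithm~\ref{algo} satisfies it with \emph{the same slack at every level} and with $C\delta$ in place of $\delta$. The constants do not enter the algorithm, whose exact error can be computed by the recursion of \citet{noe1972}.

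\subsection{A series test}
To make \eqref{eq:B} explicit, put $\sigma(\al)=\sqrt{m\al(1-\al)}$ and, for $z\ge1$,
\begin{equation}\label{eq:Rz}
\begin{split}
R_z(\al)&=2z\sqrt{\frac{\al(1-\al)}m}+\frac{14z^2}m,\\
j_z(\al)&=\min\big\{j\le N:\ \prob(\mathrm{Bin}(m,1-\al)\ge j)\le\Pb(z)\big\}.
\end{split}
\end{equation}

\begin{exmp}\textbf{An arbitrary menu of levels.}
Let $R=R_z$, and suppose that $\sigma(\al)>25z^3$ on $I$. Let $\mathcal N$ be the largest number of levels in $I$ whose log-odds are pairwise at least $1/z^2$ apart. By Lemma~\ref{lem:gauss}(b), $p(\al)\asymp\Pb(z)$, and $W(\al)$ has length of order $1/z^2$ and lies within $3/z^2$ of $\logit(1-\al)$. The largest number of disjoint windows is then of order $\mathcal N$, so
\[
\delta_m^*(I,R_z)\asymp\min\{1,\ \mathcal N\,\Pb(z)\}.
\]
For $I=[\al_1,\al_2]$, the effective number of comparisons is $\mathcal N\asymp1+z^2(\logit\al_2-\logit\al_1)$.
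\end{exmp}

To cover all of $(0,1)$, we let $z$ vary with the scale of $\al$. With $M=\lceil\log_2m\rceil$, set
\[
I_r=\{\al:2^{-r-1}<4\al(1-\al)\le2^{-r}\}\quad(0\le r<M),\qquad I_M=\{\al:4\al(1-\al)\le2^{-M}\}.
\]

\begin{theorem}[Series test]\label{thm:series}
Let $z_0,\dots,z_M\ge1$ be arbitrary, and let $R=R_{z_r}$ on $I_r$.
\begin{enumerate}[label=(\alph*)]
\item Let $k=j_{z_r}$ on $I_r$. On $I=(0,1)$, the rank procedures given by $k$ and $k^\downarrow$ have error at most
\[
C\sum_{r=0}^Mz_re^{-z_r^2/2}.
\]
\item Already on $I=(0,1/2]$, every procedure has error at least
\[
c\,\min\Big\{1,\sum_{r:\ m2^{-r}\ge5000z_r^6}z_re^{-z_r^2/2}\Big\}.
\]
\end{enumerate}
\end{theorem}

Part (b) shows that an iterated logarithm is unavoidable. Suppose that the error is below $c$, and fix $\epsilon\in(0,1)$. Each scale in the sum with $z_r^2\le2(1-\epsilon)\log M$ contributes at least $M^{\epsilon-1}$, and only $O(\log\log M)$ such scales are left out of the sum. Hence $z_r^2>2(1-\epsilon)\log\log m$ at all but $o(M)$ scales.

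On the other hand, the series gives no preference to any particular scale. We may therefore make $z_r$ small at both ends of the range.

\begin{corollary}\label{cor:rate}
Let $\delta\in(0,1)$ and $\tau_r=2+\min\{r,M-r\}$. For a sufficiently large universal constant $C_0$, put
\[
h_r=\log(C_0/\delta)+\log\tau_r+2\log\log\tau_r,\qquad z_r^2=2h_r+\log h_r .
\]
The nested sets of Theorem~\ref{thm:series}(a) satisfy \eqref{eq:goal} on $I=(0,1)$ with $R=R_{z_r}$ on $I_r$. Writing $a=\al(1-\al)$,
\[
R(\al)\le C\Big(\sqrt{\frac{a\Lambda}m}+\frac\Lambda m\Big),\qquad\Lambda=\log\frac e\delta+\log\log\Big(e+\min\Big\{\frac1a,\ ma\Big\}\Big).
\]
\end{corollary}

\paragraph{Comparison with the D\"umbgen--Wellner method.}
The DW penalty with parameter $\nu$ is $\log r+2\nu\log\log r+O(1)$ on $I_r$, for $2\le r<M$. If $z_r^2/2$ has this form, the terms of our series are of order $r^{-1}(\log r)^{1/2-2\nu}$. They are summable exactly when $\nu>3/4$, in agreement with the DW condition. Corollary~\ref{cor:rate} replaces the leading term $\log r$ by $\log\tau_r$.

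This changes the sets themselves. Let $K$ be the Bernoulli Kullback--Leibler divergence, and let $b=(\log\log m)/(2m)$. For $t\le b$ we have $mK(t,b)\le-m\log(1-b)$, whereas the DW penalty at $(t,b)$ is at least $\log\log(e/(4b))$. For large $m$ the penalty is the larger of the two, and the DW critical value is nonnegative. So the upper band is never below $b$, and by symmetry the lower band never exceeds $1-b$.

The DW set is therefore the whole space for every $\al<b$, and its overcoverage there equals $\al$. For fixed $\delta$, the sets of Corollary~\ref{cor:rate} have overcoverage $o(\al)$ whenever $m\al\to\infty$, however slowly. They are nontrivial down to $\al$ of order $1/m$, and they keep slack $O(m^{-1/2})$ at all levels.

\section{Conclusion}\label{sec:conc}
We have replaced the sufficient condition of \citet{sarkar2023} by a condition that is both necessary and sufficient, up to a universal factor in $\delta$. It holds for every sample size, set of levels and slack function. Among nested procedures, confidence bands lose nothing at all.

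The constants are not optimized, and the gain over the DW sets is of iterated-logarithmic order; we make no claim about its numerical size at moderate $m$. The lower bounds concern overcoverage in the worst case over $P$. They do not address the effect of the score on the volume of the sets. It would be interesting to find a criterion like \eqref{eq:B} for several scores thresholded jointly, where the sets no longer form a chain.

\appendix

\section{Inequalities for uniform order statistics}

For $1\le j\le m$ put $t_j=j/N$ and $v_j=Nt_j(1-t_j)$, so that $x_j=\logit t_j$. For $p\in(0,1)$ define the quantiles $q_j^\pm(p)$ by $\prob(U_j<q_j^-(p))=\prob(U_j>q_j^+(p))=p$.

Recall that $U_j\sim\mathrm{Beta}(j,N-j)$. For $j<k$, the ratio $U_j/U_k\sim\mathrm{Beta}(j,k-j)$ is independent of $U_k$, and $(1-U_k)/(1-U_j)\sim\mathrm{Beta}(N-k,k-j)$ is independent of $U_1,\dots,U_j$. All these laws are log-concave. We use three published results.
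\begin{enumerate}[label=(F\arabic*)]
\item A real random variable with a log-concave density lies on each side of its mean with probability at least $1/e$. This is Gr\"unbaum's inequality; see \citet[Lemma 5.4]{lovasz2007}.
\item There is a universal $\Theta\ge2$ such that $\|f\|_4\le\Theta^\ell\|f\|_2$ for every polynomial $f$ of degree at most $\ell$ and every log-concave probability measure \citep[Theorem 7]{carbery2001}.
\item For $1\le i\le m-1$ and $b\in(i/m,1)$,
\[
\prob(\mathrm{Bin}(m,b)\le i-1)\le\Pb\big(\sqrt{2mK(i/m,b)}\big)\le\prob(\mathrm{Bin}(m,b)\le i),
\]
where $K(t,b)=t\log\frac tb+(1-t)\log\frac{1-t}{1-b}$ \citep{zubkov2013}.
\end{enumerate}

\subsection{A maximal inequality within a window}
\citet[Lemma 3.3]{dumbgen2014} prove a maximal inequality on log-odds intervals in terms of the Chernoff bound. To match a lower bound, we need one in terms of the exact tail probability.

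\begin{lemma}\label{lem:max}
Let $p\in(0,1)$ and $L=\log(e/p)$. Let $\mathcal K\subseteq\{1,\dots,m\}$ be such that $\{x_j:j\in\mathcal K\}$ has diameter at most $1/(2L)$. Then
\[
\prob\big(U_j>q_j^+(p)\text{ for some }j\in\mathcal K\big)\le7p,\qquad\prob\big(U_j<q_j^-(p)\text{ for some }j\in\mathcal K\big)\le7p.
\]
\end{lemma}

\begin{proof}
The reflection $U_j\mapsto1-U_{N-j}$ exchanges the two claims, so we prove the first. We may assume that $p<1/7$. Put
\[
\xi_j=\frac{U_j-t_j}{t_j(1-U_j)},\quad\text{so that}\quad1+t_j\xi_j=\frac{1-t_j}{1-U_j},\quad\log(1+\xi_j)=\logit U_j-x_j.
\]
The event $U_j>q_j^+(p)$ has the form $\xi_j>b_j$, and $b_j>0$ by (F1).

Let $k=\max\mathcal K$. For $j<k$, the inequality $t_k\xi_k\ge t_j\xi_j$ says that $(1-U_k)/(1-U_j)$ is at most its mean. By (F1), this has conditional probability at least $1/e$ given $U_1,\dots,U_j$. Decomposing according to the first $j\in\mathcal K$ with $\xi_j>b_j$ gives
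\begin{equation}\label{eq:levy}
\prob(\xi_j>b_j\text{ for some }j\in\mathcal K)\le e\max_{j\in\mathcal K}\prob(t_k\xi_k>t_jb_j).
\end{equation}

By a change of variables, $\xi_j$ has density $a_je^{-G_j(\xi)}/(1+\xi)$ on $(-1,\infty)$, where
\[
G_j(\xi)=N\log(1+t_j\xi)-j\log(1+\xi),\qquad a_j=v_j\binom Njt_j^j(1-t_j)^{N-j}.
\]
Stirling's formula gives $e^{-1/6}\le a_j\sqrt{2\pi/v_j}\le1$. Fix $j\in\mathcal K$, and set $d=x_k-x_j$, $\gamma=e^{-d}$ and $\theta=t_j/t_k\le1$. Since $v_k\le e^dv_j$, we have $a_k/a_j\le e^{1/6+d/2}$. Since $v_k\theta^2=\gamma v_j$, for $\xi\ge0$ we have
\[
\frac{\mathrm d}{\mathrm d\xi}G_k(\theta\xi)=\frac{v_k\theta^2\xi}{(1+t_j\xi)(1+\theta\xi)}\ge\frac{\gamma v_j\xi}{(1+t_j\xi)(1+\xi)}=\gamma G_j'(\xi).
\]
Hence $G_k(\theta\xi)\ge\gamma G_j(\xi)$. Also $\theta/(1+\theta\xi)\le1/(1+\xi)$. With $H(y)=G_j(e^y-1)$ and $w=\log(1+b_j)$, we obtain
\[
\prob(\xi_k>\theta b_j)\le a_k\int_0^\infty e^{-\gamma H(w+y)}\,\mathrm dy,\qquad\text{whereas}\qquad p=a_j\int_0^\infty e^{-H(w+y)}\,\mathrm dy.
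\]
The function $H$ is convex with $H(0)=0$. Thus $H(w+y)\ge H(w)+H(y)$ for $y\ge0$, which gives $H(w)\le\log(1/p)$. Convexity also gives $\gamma H(w+y)\ge H(w+\gamma y)-(1-\gamma)H(w)$. Using $1-\gamma\le d\le1/(2L)\le1/2$, we conclude that
\[
\prob(\xi_k>\theta b_j)\le\frac{a_k}{a_j}\,\gamma^{-1}e^{(1-\gamma)H(w)}\,p\le e^{1/6+d/2+dL}\,p\le e^{11/12}p.
\]
The claim follows from \eqref{eq:levy}, because $e^{23/12}<7$.
\end{proof}

\subsection{Decorrelation between windows}
The polynomial expansion below is classical and yields the maximal correlation of two order statistics; see \citet{szekely1985}. We improve on that bound for rare events by treating low and high degrees separately, as in the analysis of Boolean functions.

\begin{lemma}\label{lem:cov}
Let $1\le j<k\le m$ and $d=x_k-x_j$. For $i\in\{j,k\}$, let $F_i$ be an event determined by $U_i$, with probability $p_i>0$, and let $\lambda_i=\min\{\log(e/p_i),v_i\}$. Then
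\[
\prob(F_j\cap F_k)-p_jp_k\le\frac{C\sqrt{p_jp_k}}{\lambda_j\lambda_kd^2}.
\]
\end{lemma}

\begin{proof}
Let $\phi_{i,\ell}$, $\ell\ge0$, be the orthonormal polynomials of the law of $U_i$, with positive leading coefficients. They form a basis of $L^2$. The beta representations give
\[
\E[U_j^\ell\mid U_k]=U_k^\ell\prod_{r=0}^{\ell-1}\frac{j+r}{k+r},\qquad\E[(1-U_k)^\ell\mid U_j]=(1-U_j)^\ell\prod_{r=0}^{\ell-1}\frac{N-k+r}{N-j+r}.
\]
Both conditional expectations preserve degree, so $\phi_{j,\ell}(U_j)$ and $\phi_{k,\ell'}(U_k)$ are orthogonal when $\ell\ne\ell'$. Therefore $\E[\phi_{j,\ell}(U_j)\mid U_k]=\rho_\ell\phi_{k,\ell}(U_k)$ and $\E[\phi_{k,\ell}(U_k)\mid U_j]=\rho_\ell\phi_{j,\ell}(U_j)$ for a common $\rho_\ell$. Comparing leading coefficients shows that $\rho_\ell>0$ and
\[
\rho_\ell^2=\prod_{r=0}^{\ell-1}\frac{(j+r)(N-k+r)}{(k+r)(N-j+r)}.
\]
In particular, $\rho_\ell$ is decreasing and $\rho_1=e^{-d/2}$.

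Put $a=j/k$ and $b=(N-k)/(N-j)$, so that $ab=e^{-d}$. For $r\le\min\{k,N-j\}$, the factor with index $r$ is at most
\[
\frac{(1+a)(1+b)}4\le\frac{1+ab}2\le e^{-(d\wedge1)/4}.
\]
Let $\lambda=\max\{\lambda_j,\lambda_k\}$, attained at the index $i$, and let $\ell_0=\lfloor\lambda/(8\log\Theta)\rfloor$. Then $\ell_0\le\max\{v_j,v_k\}\le\min\{k,N-j\}$, and so $\rho_{\ell_0+1}\le e^{-d/2-(d\wedge1)\ell_0/8}$.

Write $f_{j,\ell}$ and $f_{k,\ell}$ for the coefficients of the two indicators in their respective bases. H\"older's inequality and (F2) give $|f_{i,\ell}|\le p_i^{3/4}\Theta^\ell$. As $p_i\le e^{1-\lambda}$,
\[
\sum_{\ell=1}^{\ell_0}f_{i,\ell}^2\le2p_i^{3/2}e^{\lambda/4}\le4p_ie^{-\lambda/4}.
\]
Apply the Cauchy--Schwarz inequality separately to the degrees $\ell\le\ell_0$ and $\ell>\ell_0$:
\begin{align*}
\prob(F_j\cap F_k)-p_jp_k=\sum_{\ell\ge1}\rho_\ell f_{j,\ell}f_{k,\ell}
&\le\sqrt{p_jp_k}\,\big(2\rho_1e^{-\lambda/8}+\rho_{\ell_0+1}\big)\\
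&\le C\sqrt{p_jp_k}\,e^{-d/2-c(d\wedge1)\lambda}.
\end{align*}
Finally, $e^{-c(d\wedge1)\lambda}\le C/((d\wedge1)\lambda)^2$ and $e^{-d/2}/(d\wedge1)^2\le C/d^2$.
\end{proof}

\subsection{Quantile estimates}
Write $\sigma_j=\sigma(j/m)$ for $0\le j\le m$. We use repeatedly that
\begin{equation}\label{eq:lip}
|\sigma(u)^2-\sigma(u')^2|\le m|u-u'|.
\end{equation}
In particular, $|\sigma_j-\sigma_{j-1}|\le1$.

\begin{lemma}\label{lem:quant}
For $z\ge1$ and $1\le j\le m$, we have $|mq_j^\pm(\Pb(z))-j\mp z\sigma_j|\le3z^2$.
\end{lemma}

\begin{proof}
For $1\le i<m$, let $b_i\in(i/m,1)$ solve $2mK(i/m,b_i)=z^2$. Put $b_0=0$ and $b_m=1$. By (F3), $b_{j-1}\le q_j^+\le b_j$.

Let $\Delta=mb_i-i$ for $1\le i<m$. Since $K(t,b)=\int_t^b\frac{y-t}{y(1-y)}\,\mathrm dy$, we have $\Delta^2=z^2\sigma(y)^2$ for some $y\in[i/m,b_i]$. By \eqref{eq:lip}, $|\Delta^2-z^2\sigma_i^2|\le z^2\Delta$, and hence $|mb_i-i-z\sigma_i|\le z^2$. The last inequality is trivial for $i\in\{0,m\}$. Together with $q_j^-=1-q_{N-j}^+$, this gives
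\[
j-1\pm z\sigma_{j-1}-z^2\le mq_j^\pm\le j\pm z\sigma_j+z^2.
\]
The claim follows from $1+z+z^2\le3z^2$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $z\ge1$, $\al\in(0,1)$, $u=1-\al$, $\sigma=\sigma(\al)$ and $R(\al)=R_z(\al)$.
\begin{enumerate}[label=(\alph*)]
\item Let $j=j_z(\al)$. If $j=N$, then $\al\le3z^2/m\le R(\al)$. Otherwise
\[
u\le q_j^-(\Pb(z))\le q_j^+(\Pb(z))\le u+R(\al)\qquad\text{and}\qquad|\sigma_j^2-\sigma^2|\le z\sigma_j+5z^2.
\]
\item If $\sigma>25z^3$, then $R(\al)<\al$ and $\Pb(z+1/z)\le p(\al)\le\Pb(z)$. Moreover, $W(\al)$ lies within distance $3/z^2$ of $\logit u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take all quantiles at $\Pb(z)$, with $q_0^-=0$ and $q_N^-=1$. By the definition of $j$, we have $q_{j-1}^-<u\le q_j^-$. If $j=N$, Lemma~\ref{lem:quant} gives $mu>m-3z^2$. Otherwise it gives
\[
j-z\sigma_j-5z^2\le mu\le j-z\sigma_j+3z^2.
\]
By \eqref{eq:lip}, $|\sigma_j^2-\sigma^2|\le z\sigma_j+5z^2$. This forces $\sigma_j\le\sigma+3z$, since otherwise $\sigma_j^2-\sigma^2>3z\sigma_j>z\sigma_j+6z^2$. Thus
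\[
m(q_j^+-u)\le2z\sigma_j+8z^2\le2z\sigma+14z^2=mR(\al).
\]

(b) We have $mR(\al)\le3z\sigma<\sigma^2\le m\al$. So the second case of (a) applies, and $p(\al)\le\Pb(z)$. Let $k=k_0(\al)$. Both quantiles $q_k^\pm(\Pb(z))$ lie in $[u,u+R(\al)]$, and Lemma~\ref{lem:quant} yields
\[
|k-mu|\le mR(\al)+3z^2\le3z\sigma.
\]
By \eqref{eq:lip}, $\sigma_k\ge\sigma-3z$. Put $y=z+1/z\le2z$. If $p(\al)\le\Pb(y)$, then both quantiles $q_k^\pm(\Pb(y))$ lie in $[u,u+R(\al)]$ as well. This would give
\[
mR(\al)\ge2y\sigma_k-6y^2\ge2z\sigma+2\sigma/z-36z^2>2z\sigma+14z^2,
\]
a contradiction.

Finally, $|k-Nu|\le4z\sigma$, while $Nu$ and $N(1-u)$ are both at least $\sigma^2$. So $k/(Nu)$ and $(N-k)/(N(1-u))$ are within $4z/\sigma<1/2$ of one. It follows that $|x_k-\logit u|\le16z/\sigma\le1/z^2$. The radius of the window is at most $2/z^2$, because $p(\al)\le e^{-z^2/2}$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:reduction}}
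\begin{proof}
Replace $\mu$ by an equivalent probability measure. By the isomorphism theorem for nonatomic standard probability spaces, we may take $\mathcal Z=[0,1]$ with Lebesgue measure.

Let $D=(D_1,\dots,D_N)$ be the spacings of $m$ independent uniform variables; this vector is exchangeable. For $A\subseteq\{1,\dots,N\}$, write $D(A)=\sum_{i\in A}D_i$. Fix a finite $J\subseteq I$. For a system $\mathcal A=(A_\al)_{\al\in J}$ of such subsets, let
\[
e(\mathcal A)=\prob\big(D(A_\al)\notin[1-\al,1-\al+R(\al)]\text{ for some }\al\in J\big).
\]

\emph{Step 1: some system has $e(\mathcal A)\le\delta$, and it can be taken nested if $\wh C$ is nested.}
Let $e_*$ be the minimum of $e(\mathcal A)$ over the finitely many systems, or over the nested systems if $\wh C$ is nested. Fix a finite set $\Omega$ of seed values. For $\zeta\in[0,1]^{m+1}$, let $g(\zeta_0,\dots,\zeta_m)$ record, for every $\al\in J$ and $\omega\in\Omega$, whether $\zeta_0\in\wh C_\al$ when the data are $\zeta_1,\dots,\zeta_m$ and the seed is $\omega$. The map $g$ is Borel and takes finitely many values.

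By Lebesgue's density theorem, almost every $\zeta$ is a density point of $\{g=g(\zeta)\}$. Hence there are distinct points $y_1,y_2,\ldots\in(0,1)$ such that every tuple $(y_{i_0},\dots,y_{i_m})$ with distinct indices is such a density point. Indeed, an IID uniform sequence has this property almost surely.

Color each set of $m+1$ indices by the list of values of $g$ on its $(m+1)!$ arrangements. By the infinite Ramsey theorem, we can pass to a subsequence on which the color is constant. For distinct indices, $g(y_{i_0},\dots,y_{i_m})$ now depends only on the relative order of $i_0,\dots,i_m$. Call this function of the order $\Gamma$.

Let $V_0,\dots,V_m$ be uniform on $(0,1)$ and $V_0',\dots,V_m'$ uniform on $(-1,1)$, all independent. For an integer $T$, put
\[
Z_l=y_{\lceil TV_l\rceil}+\eta_TV_l',\qquad0\le l\le m.
\]
Choose $\eta_T>0$ so small that these points lie in $[0,1]$ and the following holds. Around each tuple with distinct indices at most $T$, the map $g$ takes its central value on at least a fraction $1-1/T$ of the cube of radius $\eta_T$. The $Z_l$ are IID from some $P_T\ll\mu$, and
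\begin{equation}\label{eq:couple}
\prob\big(g(Z_0,\dots,Z_m)\ne\Gamma(\text{order of }V_0,\dots,V_m)\big)\le(N^2+1)/T.
\end{equation}

The order of $V_0,\dots,V_m$ is determined by the order $\pi$ of $V_1,\dots,V_m$ and by which of their $N$ gaps contains $V_0$. Let $A_\al(\pi,\omega)$ be the set of gaps for which $\Gamma$ reports membership at $(\al,\omega)$. These sets are nested in $\al$ if $\wh C$ is nested. Take $D$ to be the spacings of $V_1,\dots,V_m$, which are independent of $\pi$. Integrating out $(V_0,V_0')$ and using \eqref{eq:couple}, we get, for each seed value $\omega\in\Omega$ and each $\al\in J$,
\[
\E\big|\cov_{P_T}(\wh C_\al)-D(A_\al(\pi,\omega))\big|\le(N^2+1)/T.
\]
The coverage vectors that fail on $J$ form an open set. By the portmanteau theorem and the independence of $\pi$ and $D$, the failure probability given $\omega$ has limit inferior at least $e_*$ as $T\to\infty$. Thus $\delta\ge\prob(\text{seed}\in\Omega)\,e_*$. Letting $\Omega$ exhaust the seed values gives $e_*\le\delta$.

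\emph{Step 2: passing to ranks.}
Take the system from Step 1, and set $k(\al)=|A_\al|$. If the system is nested, exchangeability shows that $(D(A_\al))_{\al\in J}$ has the law of $(U_{k(\al)})_{\al\in J}$. This gives the bound in (b) on $J$.

For a general system, we claim that for all real numbers $u_\al$,
\begin{equation}\label{eq:shift}
\prob\big(D(A_\al)\ge u_\al\text{ for all }\al\in J\big)\le\prob\big(U_{k(\al)}\ge u_\al\text{ for all }\al\in J\big).
\end{equation}
This is an analogue of Slepian's inequality, and we prove it by the shifting operation of extremal set theory. Fix $i<j$, and replace $j$ by $i$ in every set that contains $j$ but not $i$. Condition on $D_i+D_j$ and on all the other coordinates. The constraints from sets containing both indices or neither are then determined, and the shift does not change them. The remaining constraints read $D_i\ge a$ and $D_j\ge b$, for some $a,b\in[-\infty,\infty)$. After the shift they read $D_i\ge\max\{a,b\}$. Since $D_i$ and $D_j$ have the same conditional law, the conditional probabilities satisfy
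\[
\prob(D_i\ge a,\ D_j\ge b)\le\min\{\prob(D_i\ge a),\prob(D_i\ge b)\}=\prob(D_i\ge\max\{a,b\}).
\]
So a shift does not decrease the left side of \eqref{eq:shift}. Every nontrivial shift decreases $\sum_\al\sum_{i\in A_\al}i$. After finitely many shifts, $A_\al=\{1,\dots,k(\al)\}$ for all $\al$, which proves \eqref{eq:shift}.

The same argument applied to $-D$ proves \eqref{eq:shift} with $\le u_\al$ in place of $\ge u_\al$ in both events. Each one-sided failure probability of $k$ on $J$ is therefore at most $e(\mathcal A)\le\delta$. This gives the bounds in (a) on $J$.

\emph{Step 3: all levels.}
In either case, the functions $k\in\{0,\dots,N\}^I$ that satisfy the required bounds on $J$ form a nonempty closed set in the product topology. These sets decrease as $J$ grows. By compactness, a single $k$ works for all finite $J$, and hence for $I$. Finally, replace $k$ by $k^\downarrow$.
\end{proof}

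\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\emph{Upper bound.}
By the discussion of \eqref{eq:mono}, it suffices to treat the ranks $k_0$. Levels outside $I_0$ never fail, so fix a finite $J\subseteq I_0$.

Select a level $\al\in J$ with the largest $p(\al)$. Remove it, together with all levels whose windows meet $W(\al)$, and repeat until no level is left. The selected levels have disjoint windows.

A level $\beta$ removed with $\al$ has $p(\beta)\le p(\al)$, and so $|x_{k_0(\beta)}-x_{k_0(\al)}|\le2/L(\al)$. Failure at $\beta$ implies that $U_j\notin[q_j^-(p(\beta)),q_j^+(p(\beta))]$ for $j=k_0(\beta)$, and hence that $U_j<q_j^-(p(\al))$ or $U_j>q_j^+(p(\al))$. The positions of these ranks are covered by eight intervals of length $1/(2L(\al))$. By Lemma~\ref{lem:max}, the probability of a failure at $\al$ or at any level removed with it is at most $8\cdot2\cdot7\,p(\al)=112\,p(\al)$. Summing over the selected levels gives the upper bound.

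\emph{Lower bound.}
By Theorem~\ref{thm:reduction}(a), it suffices to bound the error of an arbitrary rank procedure $\wh C^k$ from below. Fix $J\subseteq I_0$ with disjoint windows. The ranks $k_0(\al)$, $\al\in J$, are distinct, so $J$ is finite. We may assume that $1\le k(\al)\le m$ on $J$, since otherwise the error is one.

\emph{Step 1: failure events near the ranks $k_0$.}
Fix $\al\in J$, and put $E_j^-=\{U_j<1-\al\}$ and $E_j^+=\{U_j>1-\al+R(\al)\}$. The events $E_j^-$ decrease in $j$ and the events $E_j^+$ increase, with strictly monotone probabilities. Write $i=k_0(\al)$.

Suppose that $\prob(E_i^-)=p(\al)$. Then $\prob(E_{i+1}^-)<p(\al)$, so \eqref{eq:p} forces $\prob(E_{i+1}^+)\ge p(\al)$. The failure event at $\al$ contains $E_i^-$ if $k(\al)\le i$, and it contains $E_{i+1}^+$ if $k(\al)>i$. The case $\prob(E_i^+)=p(\al)$ is symmetric.

In all cases the failure event at $\al$ contains an event $F_\al$ determined by one order statistic $U_{j(\al)}$, with $1\le j(\al)\le m$ and $|j(\al)-k_0(\al)|\le1$. After shrinking $F_\al$, we may assume that $\prob(F_\al)=p(\al)$. Split $J$ into three classes according to the value of $j(\al)-k_0(\al)$. Keep a class $J'$ for which
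\[
\Sigma:=\sum_{\al\in J'}p(\al)\ge\frac13\sum_{\al\in J}p(\al).
\]

\emph{Step 2: separation.}
For $1\le i<m$,
\[
x_{i+1}-x_i=\log\Big(1+\frac1i\Big)+\log\Big(1+\frac1{N-i-1}\Big)\ge\frac1{2i}+\frac1{2(N-i-1)}\ge\max\Big\{\frac1{2v_i},\frac1{2v_{i+1}}\Big\}.
\]
The first expression also shows that consecutive gaps differ by a factor of at most two. A common shift of the ranks by one therefore at most halves distances.

For distinct $\al,\beta\in J'$, let $d_{\al\beta}=|x_{j(\al)}-x_{j(\beta)}|$. Disjointness of the windows gives $d_{\al\beta}\ge1/(2L(\al))$, and distinctness of the ranks gives $d_{\al\beta}\ge1/(2v_{j(\al)})$. With $\lambda_\al=\min\{L(\al),v_{j(\al)}\}$, we thus have $d_{\al\beta}\ge1/(2\lambda_\al)$, and likewise $d_{\al\beta}\ge1/(2\lambda_\beta)$. So the open intervals of radius $1/(4\lambda_\al)$ around the points $x_{j(\al)}$ are disjoint. By convexity of $x^{-2}$ on each half-line,
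\begin{equation}\label{eq:row}
\sum_{\beta\in J'\setminus\{\al\}}\frac1{\lambda_\beta d_{\al\beta}^2}\le2\int_{|x|\ge1/(4\lambda_\al)}\frac{\mathrm dx}{x^2}=16\lambda_\al.
\end{equation}

\emph{Step 3: second moment.}
Let $Y=\sum_{\al\in J'}\mathbf 1_{F_\al}$, so that $\E Y=\Sigma$. Lemma~\ref{lem:cov}, the inequality $2\sqrt{p(\al)p(\beta)}\le p(\al)+p(\beta)$ and \eqref{eq:row} give
\[
\operatorname{Var}Y\le\Sigma+C\sum_{\al\in J'}\frac{p(\al)}{\lambda_\al}\sum_{\beta\in J'\setminus\{\al\}}\frac1{\lambda_\beta d_{\al\beta}^2}\le C'\Sigma.
\]
Therefore
\[
\err(\wh C^k)\ge\prob(Y>0)\ge\frac{(\E Y)^2}{\E Y^2}\ge\frac\Sigma{\Sigma+C'}\ge c\min\Big\{1,\sum_{\al\in J}p(\al)\Big\}.
\]
Taking the supremum over $J$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:series}}
\begin{proof}
For $z\ge1$, we have $\Pb(z)\asymp\Pb(z+1/z)\asymp e^{-z^2/2}/z$ and $\log(e/\Pb(z))\asymp z^2$.

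(a) Fix $r$, and put $z=z_r$ and $p=\Pb(z)$. By Lemma~\ref{lem:gauss}(a), a failure at $\al\in I_r$ requires $j=j_z(\al)\le m$ and $U_j\notin[q_j^-(p),q_j^+(p)]$. We divide these ranks into two groups.

If $\sigma_j\le5z$, then $\min\{j,m-j\}\le50z^2$. There are at most $101z^2$ such ranks, and each contributes $2p$.

If $\sigma_j>5z$, the same lemma gives $|\sigma_j^2-\sigma(\al)^2|\le\frac25\sigma_j^2$. This is impossible on $I_M$, where $\sigma(\al)^2\le1/4$. For $r<M$ it gives $v_j\asymp\sigma_j^2\asymp m2^{-r}$. Since $v_j/N\asymp e^{-|x_j|}$, we get $\big||x_j|-r\log2\big|\le C$. These positions are covered by $Cz^2$ intervals of length $1/(2\log(e/p))$. By Lemma~\ref{lem:max}, each interval contributes at most $14p$.

The probability of a failure on $I_r$ is thus at most $Cz^2p\le Cze^{-z^2/2}$. Sum over $r$. Passing to $k^\downarrow$ does not increase the error.

(b) Suppose that $m2^{-r}\ge5000z_r^6$. Then $r<M$, and on $I_r$ we have $\sigma(\al)^2>m2^{-r-3}\ge625z_r^6$. So Lemma~\ref{lem:gauss}(b) applies there.

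The function $\log(u(1-u))$ is $1$-Lipschitz in $\logit u$. Hence the sets $\{\logit(1-\al):\al\in I_r,\ \al\le1/2\}$, $r<M$, are consecutive intervals of length at least $\log2$. For each $r$ in the sum, choose at least $z_r^2/11$ levels in $I_r\cap(0,1/2]$ whose log-odds are spaced $7/z_r^2$ apart. Their windows are disjoint, and their values $p(\al)$ sum to at least $cz_re^{-z_r^2/2}$.

Windows from distinct scales that are congruent modulo $10$ are also disjoint, because $9\log2>6$. The best residue class gives $\B_m(I,R)\ge c\sum_rz_re^{-z_r^2/2}$, where the sum is the one in the statement. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}
\begin{proof}
For large $C_0$ we have $h_r\ge1$, and so $z_r^2\le3h_r$. Therefore
\[
\sum_{r=0}^Mz_re^{-z_r^2/2}\le\sqrt3\sum_{r=0}^Me^{-h_r}\le\frac{2\sqrt3\,\delta}{C_0}\sum_{\tau\ge2}\frac1{\tau\log^2\tau}.
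\]
The last series converges, so Theorem~\ref{thm:series}(a) gives error at most $\delta$ when $C_0$ is large enough.

For $\al\in I_r$ we have $r\le\log_2(1/(4a))$. If $r<M$, we also have $M-r\le\log_2(16ma)$. Hence $\tau_r\le C\log(e+\min\{1/a,ma\})$, and $z_r^2\le C\Lambda$. Substituting in \eqref{eq:Rz} gives the bound on $R$.
\end{proof}

\end{document}
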